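# Inheritance of Convexity for the Iterated $\tilde{\mathcal P}_{\min}$-Restricted Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\tilde{\mathcal P}_{\min}$-restricted game of a weighted graph splits each coalition by deleting the minimum weight edges of its connected components. Unlike Myerson's restriction, this operation is not idempotent, and we ask what happens to convexity when it is repeated. We prove that every weighted graph has an index $\kappa\in\{1,2,\dots,\infty\}$ such that $k\ge1$ rounds of restriction preserve the convexity of all convex games if and only if $k\ge\kappa$. Such a threshold exists for every correspondence that preserves superadditivity. We characterize the graphs of finite index by two conditions on their chordless cycles with a unique minimum weight edge. We compute the index of any weighted graph in polynomial time, and give a formula for it on cycle-free graphs.

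## 1 Introduction

Let $N$ be a set of $n$ players. A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. A correspondence $\mathcal P$ assigns to each coalition $A\subseteq N$ a partition $\mathcal P(A)$ of $A$. Following Skoda (2017), the $\mathcal P$-restricted game is

$$\overline v(A)=\sum_{F\in\mathcal P(A)}v(F).$$

There is *inheritance of convexity* for $\mathcal P$ if $\overline v$ is convex whenever $v$ is. The restriction of a convex game then has a non-empty core, which contains its Shapley value.

Myerson (1977) used the partition $\mathcal P_M(A)$ of $A$ into its connected components in a graph. Van den Nouweland and Borm (1991) proved that convexity is inherited for $\mathcal P_M$ exactly when the graph is cycle-complete. For a weighted graph $G=(N,E,w)$, Grabisch and Skoda (2012) defined $\mathcal P_{\min}(A)$ as the set of components left when the minimum weight edges of the subgraph induced by $A$ are deleted. For this correspondence, Skoda (2019a, 2020a) studied convexity restricted to connected coalitions, and Skoda (2019b) characterized inheritance of convexity.

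Our starting point is the correspondence $\tilde{\mathcal P}_{\min}$ of Skoda (2020b), which applies $\mathcal P_{\min}$ to each block of $\mathcal P_M$. That paper characterizes inheritance of convexity for $\tilde{\mathcal P}_{\min}$ by eight conditions on stars, paths, cycles, pans and adjacent cycles.

There is a basic difference between $\mathcal P_M$ and $\tilde{\mathcal P}_{\min}$. A block of $\mathcal P_M$ remains a block when it is considered on its own, but a block of $\tilde{\mathcal P}_{\min}$ need not. On a path $a,b,c$ with weights $1,2$, the grand coalition is credited with $v(\{b,c\})$, although the rule would separate $b$ from $c$ in the coalition $\{b,c\}$. It is therefore natural to apply the rule to the blocks as well. We set

$$v^{(0)}=v,\qquad v^{(k+1)}(A)=\sum_{F\in\tilde{\mathcal P}_{\min}(A)}v^{(k)}(F).$$

This sequence is eventually equal to a limit game $v^{(\infty)}$. If $v$ is superadditive, the limit is the greatest game below $v$ that the restriction leaves unchanged. We ask the following question, which to our knowledge has not been considered.

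*On which weighted graphs does repeating the restriction restore inheritance of convexity, after how many rounds, and can inheritance be lost again?*

We obtain three answers.

1. **Inheritance is never lost again.** There is an index $\kappa(G)$, possibly infinite, such that convexity is inherited after $k\ge1$ rounds if and only if $k\ge\kappa(G)$. The same holds for every correspondence that preserves superadditivity (Theorem 3). Composition alone would only lead from $k$ to its multiples. There is no analogue for a single convex game: the rounds at which $v^{(k)}$ is not convex can form any finite set of positive integers.

2. **Two graph conditions decide whether inheritance is ever restored.** Call a chordless cycle strict if it has a unique minimum weight edge. Starting from such a cycle, consider the subgraph reachable through edges heavier than that edge. The index is finite if and only if each of these subgraphs meets no other strict cycle and becomes, when the cycle is contracted to a root, a rooted tree with additional edges between siblings only (Theorem 13). If $n\ge3$ and there are $q\ge1$ distinct weights, a finite index is at most $\min(q,n-2)$. Both bounds can be attained.

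3. **The index can be computed in polynomial time** (Theorem 7). For cycle-free graphs it has an explicit formula (Theorem 15).

The third answer rests on the fact that unanimity games suffice to test inheritance whenever the blocks are single-linkage clusters (Theorem 5). This was known for $\mathcal P_M$ and $\mathcal P_{\min}$ (Skoda, 2017) and for $\tilde{\mathcal P}_{\min}$ (Skoda, 2020b). One argument covers these three correspondences and all their compositions. The case $k=1$ of our algorithm also answers the complexity question raised at the end of Skoda (2020b).

Section 2 contains the notation and a general criterion for inheritance. Section 3 proves the existence of the index. Sections 4 and 5 deal with a given number of rounds and with the limit game, respectively. Section 6 treats cycle-free graphs, and Section 7 mentions remaining questions.

## 2 Preliminary definitions and results

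A game is *convex* if

$$v(A\cup B)+v(A\cap B)\ge v(A)+v(B)\tag{1}$$

for all $A,B\subseteq N$. It is *superadditive* if (1) holds for disjoint coalitions. It is standard that convexity only has to be checked for *elementary pairs* $A=C\cup\{i\}$, $B=C\cup\{j\}$, where $i,j$ are distinct players outside $C$. For $S\neq\emptyset$, the unanimity game $u_S$ takes the value $1$ on the supersets of $S$ and $0$ elsewhere.

Blocks of partitions are non-empty, and $\emptyset$ has the empty partition. The iterates of a correspondence are defined on non-empty coalitions by

$$\mathcal P^0(A)=\{A\},\qquad \mathcal P^{k+1}(A)=\bigcup_{F\in\mathcal P^k(A)}\mathcal P(F).$$

They satisfy

$$\mathcal P^{k+l}(A)=\bigcup_{F\in\mathcal P^k(A)}\mathcal P^l(F).\tag{2}$$

Restricting a game $k$ times by $\mathcal P$ thus gives its $\mathcal P^k$-restricted game. The number of blocks of $\mathcal P^k(A)$ increases until the partition stops changing. Hence $\mathcal P^k(A)$ is constant for $k\ge|A|-1$, and we denote this partition by $\mathcal P^\infty(A)$.

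For distinct players, $x\sim^k_Ay$ means that some block of $\mathcal P^k(A)$ contains both. We omit $k$ when $k=1$.

We call $\mathcal P$ *monotone* if, for all $A\subseteq B$, each block of $\mathcal P(A)$ lies in a block of $\mathcal P(B)$. Grabisch and Skoda (2012) proved that this is equivalent to inheritance of superadditivity. The iterates of a monotone correspondence are monotone. Both $\mathcal P_{\min}$ and $\tilde{\mathcal P}_{\min}$ are monotone, because an edge that escapes deletion in $A$ also escapes it in any $B\supseteq A$.

Given partitions $\alpha,\beta$ of two coalitions, let $\Gamma(\alpha,\beta)$ be the bipartite graph with one side $\alpha$ and the other side $\beta$, in which two blocks are adjacent if they intersect. We use two properties of a correspondence.

- **(I)** For all $A,B$ and all $x\ne y$, we have $x\sim_{A\cap B}y$ if and only if $x\sim_Ay$ and $x\sim_By$.
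- **(F)** For all $A,B$, the graph $\Gamma(\mathcal P(A),\mathcal P(B))$ is a forest.

Property (I) says that the blocks of $\mathcal P(A\cap B)$ are the non-empty intersections of a block of $\mathcal P(A)$ with a block of $\mathcal P(B)$. It implies monotonicity.

The next lemma is a version of known results. Claim 1 is due to Grabisch and Skoda (2012). Property (F) plays the role of the cyclic intersecting sequence condition of Skoda (2017), from whom we also take the test games $v_S$. We include a proof of the form that we need.

**Lemma 1.** *Let $\mathcal P$ be a correspondence.*

1. *If $\overline{u_S}$ is convex whenever $|S|=2$, then (I) holds.*
2. *If there is inheritance of convexity, then (I) and (F) hold.*
3. *If (I) holds, and (F) holds for elementary pairs, then there is inheritance of convexity.*

*Proof.* **1.** The game $\overline{u_{\{x,y\}}}$ is the indicator function of $\{A:x\sim_Ay\}$. Being non-negative and superadditive, it is non-decreasing. If it equals $1$ at $A$ and at $B$, then (1) forces the value $1$ at $A\cap B$.

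**2.** Property (I) follows from Claim 1. Suppose that $\Gamma(\mathcal P(A),\mathcal P(B))$ has a cycle of length $2p$. The intersections of consecutive blocks of the cycle are pairwise disjoint. Choose one player in each, and let $S$ be the set of these $2p$ players. The game $v_S(X)=\max(|X\cap S|-1,0)$ is convex. Each block of the cycle contains exactly two players of $S$, so $\overline{v_S}(A)=\overline{v_S}(B)=p$. By (I), $\overline{v_S}(A\cap B)=0$. Since $\overline{v_S}(A\cup B)\le2p-1$, inequality (1) fails.

**3.** Let $v$ be convex and let $A,B$ be an elementary pair. Let $T$ be a component of the forest $\Gamma(\mathcal P(A),\mathcal P(B))$, and let $X_T$ be the union of its blocks. Order these blocks so that each one after the first is adjacent to exactly one earlier block. Its intersection with the union of all earlier blocks is then its intersection with that neighbour. Repeated use of (1) gives

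$$\sum_{U\in V(T)}v(U)\le v(X_T)+\sum_{\{U,V\}\in E(T)}v(U\cap V).$$

Summing over $T$ and using (I), we get

$$\overline v(A)+\overline v(B)\le\sum_Tv(X_T)+\overline v(A\cap B).$$

The sets $X_T$ partition $A\cup B$. By monotonicity, each lies in a block of $\mathcal P(A\cup B)$. Superadditivity of $v$ yields $\sum_Tv(X_T)\le\overline v(A\cup B)$. ∎

Let $G=(N,E,w)$ be a simple weighted graph with $m$ edges. We write $G_A$ for the subgraph induced by $A$, and call $A$ connected if $G_A$ is connected. If $G_A$ has an edge, $\sigma(A)$ denotes its minimum edge-weight.

Let $G_A^{>t}$ be the graph on $A$ formed by the edges of $G_A$ of weight greater than $t$. The vertex sets of its components are the *$t$-clusters* of $A$, as in single-linkage clustering. A *cluster* is a $t$-cluster for some real $t$. Thus $\tilde{\mathcal P}_{\min}$ replaces each component $C$ of $G_A$ with $|C|\ge2$ by the $\sigma(C)$-clusters of $C$.

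**Lemma 2.** *Let $U$ be an $s$-cluster of $A$ and $V$ a $t$-cluster of $B$. If $s\le t$, $V\subseteq A$ and $U\cap V\ne\emptyset$, then $V\subseteq U$.*

*Proof.* The set $V$ is connected in $G_A^{>s}$ and meets its component $U$. ∎

## 3 Inheritance of convexity for iterated correspondences

No graph is involved in this section.

**Theorem 3.** *Let $\mathcal P$ be a monotone correspondence and let $k\ge1$. If there is inheritance of convexity for $\mathcal P^k$, then there is inheritance of convexity for $\mathcal P^{k+1}$.*

The following lemma lets us pass from $k$ to $k+1$ on one side of $\Gamma$ at a time.

**Lemma 4.** *Let $k\ge1$ and let $\alpha$ be a partition of a coalition. If $\Gamma(\alpha,\mathcal P^k(X))$ is a forest for every $X\subseteq N$, then $\Gamma(\alpha,\mathcal P^{k+1}(B))$ is a forest for every $B\subseteq N$.*

*Proof.* Suppose that there is a cycle $U_1,V_1,\dots,U_p,V_p$ with $U_i\in\alpha$ and $V_i\in\mathcal P^{k+1}(B)$. Indices are taken modulo $p$. Let $W_i$ be the block of $\mathcal P^k(B)$ containing $V_i$. Then $U_1,W_1,\dots,U_p,W_p$ is a closed walk in the forest $\Gamma(\alpha,\mathcal P^k(B))$, and it visits each $U_i$ only once.

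If $W_{i-1}\ne W_i$, the rest of the walk joins two distinct neighbours of $U_i$ while avoiding $U_i$. This is impossible in a forest, so all the $W_i$ coincide. As $k\ge1$, they lie in a single block $B'$ of $\mathcal P(B)$. By (2), every $V_i$ is a block of $\mathcal P^k(B')$. The cycle therefore lies in $\Gamma(\alpha,\mathcal P^k(B'))$, a contradiction. ∎

*Proof of Theorem 3.* By Lemma 1, $\mathcal P^k$ satisfies (I) and (F), and it suffices to prove both for $\mathcal P^{k+1}$.

Lemma 4 with $\alpha=\mathcal P^k(A)$ shows that $\Gamma(\mathcal P^k(A),\mathcal P^{k+1}(B))$ is a forest for all $A,B$. We may therefore apply the lemma again with $\alpha=\mathcal P^{k+1}(B)$. This proves (F).

One implication in (I) follows from monotonicity. For the other, assume $x\sim_A^{k+1}y$ and $x\sim_B^{k+1}y$. Let $A'\in\mathcal P(A)$ and $B'\in\mathcal P(B)$ be the blocks containing $x$ and $y$. By (2), $x\sim^k_{A'}y$ and $x\sim^k_{B'}y$. Property (I) for $\mathcal P^k$ gives $x\sim^k_{A'\cap B'}y$. Hence there is a block $W\in\mathcal P^{k-1}(A'\cap B')$ with $x\sim_Wy$.

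By monotonicity, $W$ lies in a block of $\mathcal P^{k-1}(A')$, which is a block of $\mathcal P^k(A)$. Likewise, it lies in a block of $\mathcal P^k(B)$. A second use of (I) places $W$ inside a block $U$ of $\mathcal P^k(A\cap B)$. Monotonicity gives $x\sim_Uy$, and so $x\sim^{k+1}_{A\cap B}y$. ∎

Monotonicity cannot be omitted. Write $[t]=\{1,\dots,t\}$, take $N=[9]$, and let $\ell(A)$ be the largest $t\ge0$ with $[t]\subseteq A$. Let $\varphi$ map $0,1,\dots,9$ to

$$0,0,0,0,3,2,5,4,7,6,$$

respectively. Partition $A$ into $[\varphi(\ell(A))]$, if this set is non-empty, and singletons. The $k$-th iterate has the same form with $\varphi^k$ in place of $\varphi$. It satisfies (F), since each partition has at most one non-singleton block. The map $\varphi^2$ is non-decreasing and $\ell(A\cap B)=\min(\ell(A),\ell(B))$, so the second iterate satisfies (I) and preserves convexity. The third iterate is not monotone, since $\varphi^3(8)=3$ and $\varphi^3(9)=2$.

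## 4 Inheritance of convexity after $k$ rounds

We define the *index* $\kappa(G)$ as the least $k\ge1$ such that there is inheritance of convexity for $\tilde{\mathcal P}_{\min}^k$, with $\kappa(G)=\infty$ if there is none. By Theorem 3, inheritance holds for an integer $k\ge1$ exactly when $k\ge\kappa(G)$. The graphs characterized by Skoda (2020b) are those of index $1$.

We first show that (F) need not be checked when the blocks are clusters.

**Theorem 5.** *Let $G$ be a weighted graph, and let $\mathcal P$ be a correspondence such that every block of $\mathcal P(A)$ is a cluster of $A$, for every $A$. There is inheritance of convexity for $\mathcal P$ if and only if (I) holds.*

*Proof.* By Lemma 1, it suffices to prove (F) for an elementary pair $A=C\cup\{i\}$, $B=C\cup\{j\}$. Suppose that $\Gamma(\mathcal P(A),\mathcal P(B))$ has a cycle. This cycle contains at least two blocks of $\mathcal P(A)$, so one of them, $U$, avoids $i$. One of the two neighbours of $U$ on the cycle, $V$, avoids $j$.

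Both $U$ and $V$ are subsets of $C$, and they intersect. By Lemma 2, one contains the other, say $V\subseteq U$. Then $V$ meets no other block of $\mathcal P(A)$, so it cannot lie on a cycle. ∎

From now on, $\sim^k_A$ refers to $\tilde{\mathcal P}_{\min}$. A coalition $F$ with $|F|\ge2$ is *stable* if $\tilde{\mathcal P}_{\min}(F)=\{F\}$. Equivalently, $G_F$ has an edge and $G_F^{>\sigma(F)}$ is connected. In particular, for $|F|\ge2$,

$$G_F^{>t}\text{ connected and }\sigma(F)\le t\quad\Longrightarrow\quad F\text{ stable}.\tag{3}$$

Note that each round uses the whole subgraph induced by a block. A minimum weight edge whose ends stay in the same block is present again in the next round.

A *$k$-support* of a pair $\{x,y\}$ is a coalition $U\supseteq\{x,y\}$ that is stable, or that admits a chain of connected coalitions

$$U=U_0\supset U_1\supset\dots\supset U_k\supseteq\{x,y\}\quad\text{with}\quad\sigma(U_0)<\sigma(U_1)<\dots<\sigma(U_k).\tag{4}$$

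**Lemma 6.** *Let $k\ge1$.*

1. *Every block of $\tilde{\mathcal P}_{\min}^k(A)$ or of $\mathcal P_{\min}^k(A)$ is a cluster of $A$.*
2. *We have $x\sim^k_Ay$ if and only if $A$ contains a $k$-support of $\{x,y\}$.*

*Proof.* **1.** For $k=1$ this follows from the definitions. Let $F$ be a $t$-cluster of $A$. Since $F$ is connected, the two correspondences agree on it. If $|F|=1$ or $\sigma(F)\le t$, they leave $F$ unchanged, by (3). Otherwise they split $F$ into its $\sigma(F)$-clusters. These are clusters of $A$, because the edges between $F$ and $A\setminus F$ have weight at most $t<\sigma(F)$. The claim follows by induction.

**2.** Assume $x\sim_A^ky$. Let $U_0$ be the component of $G_A$ containing the pair, and for $1\le j\le k$ let $U_j$ be the block of $\tilde{\mathcal P}_{\min}^j(A)$ containing it. Then $U_{j+1}$ is a $\sigma(U_j)$-cluster of $U_j$. If $\sigma(U_{j+1})\le\sigma(U_j)$ for some $j$, then $U_{j+1}$ is stable by (3). Otherwise we have (4).

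Conversely, by monotonicity a stable subset of $A$ stays within one block at every round. In a chain (4), each $U_{j+1}$ lies in a block of $\tilde{\mathcal P}_{\min}(U_j)$. If $U_0\subseteq A$, monotonicity and induction show that $U_j$ lies in a block of $\tilde{\mathcal P}_{\min}^j(A)$ for all $j\le k$. ∎

> **Support Condition of order $k$.** *Every pair of players has at most one inclusion-minimal $k$-support.*

**Theorem 7.** *For every weighted graph and every $k\ge1$, the following are equivalent.*

1. *The game $v^{(k)}$ is convex for every convex game $v$.*
2. *The game $u_S^{(k)}$ is convex whenever $|S|=2$.*
3. *The Support Condition of order $k$ is satisfied.*

*They can be tested in time $O(kn^2(n+m))$, and $\kappa(G)$ can be computed in time $O(n^3(n+m)\log n)$, a comparison of weights counting as one operation.*

*Proof.* By Lemma 1, Theorem 5 and Lemma 6, each of the first two statements is equivalent to (I) for $\tilde{\mathcal P}_{\min}^k$. The family $\{A:x\sim_A^ky\}$ consists of the supersets of the $k$-supports of $\{x,y\}$. It is closed under intersection exactly when it has at most one minimal member. Thus the third statement is also equivalent to (I).

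The family is empty unless $x\sim_N^ky$. In that case, the intersection of all its members is

$$H_k(x,y)=\{z\in N: x\not\sim^k_{N\setminus\{z\}}y\}.$$

So there is a unique minimal member if and only if $x\sim^k_{H_k(x,y)}y$.

One partition $\tilde{\mathcal P}_{\min}^k(A)$ can be computed in time $O(k(n+m))$. We need it for $N$, for the $n$ coalitions $N\setminus\{z\}$, and for at most $\binom n2$ coalitions $H_k(x,y)$. This proves the first bound. A finite index is at most $n$, since $\tilde{\mathcal P}_{\min}^n=\tilde{\mathcal P}_{\min}^\infty$. Theorem 3 allows a binary search over $1\le k\le n$, which gives the second bound. ∎

It is harder to find the round at which the iteration stops.

**Proposition 8.** *It is NP-hard to compute the least $k\ge1$ such that $\tilde{\mathcal P}_{\min}^k=\tilde{\mathcal P}_{\min}^\infty$.*

*Proof.* Let $H$ be a graph on $\{1,\dots,h\}$. Give its edges the weight $h+1$, and join a new vertex $0$ to each vertex $i$ by an edge of weight $i$. A coalition avoiding $0$ splits into singletons in one round.

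In a coalition $\{0\}\cup X$ with $X\ne\emptyset$, the only deleted edge is $\{0,\min X\}$. The player $\min X$ is split off if it has no neighbour in $X$, and otherwise the coalition is stable. The players split off in successive rounds thus form an independent set of $H$. Moreover, an independent set $X$ takes exactly $|X|$ rounds. The required number is therefore the independence number of $H$. ∎

## 5 Inheritance of convexity for the limit game

We now characterize the graphs of finite index. If $G$ has $q\ge1$ distinct weights, no chain (4) exists for $k\ge q$. By Lemma 6, $\tilde{\mathcal P}_{\min}^q=\tilde{\mathcal P}_{\min}^\infty$, and

$$x\sim_A^\infty y\iff\text{some stable subset of }A\text{ contains }x\text{ and }y.\tag{5}$$

This equivalence is trivial when $E=\emptyset$. It leads to a condition of the intersecting family type used by Faigle (1989) and Algaba et al. (2001).

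- **(S)** If $F,F'$ are stable and $|F\cap F'|\ge2$, then $F\cap F'$ is stable.

**Lemma 9.** *Finiteness of $\kappa(G)$, inheritance of convexity for $\tilde{\mathcal P}_{\min}^\infty$, and (S) are equivalent.*

*Proof.* As $\tilde{\mathcal P}_{\min}^\infty=\tilde{\mathcal P}_{\min}^n$, the first two are equivalent by Theorem 3. By Theorem 5 and Lemma 6, they amount to (I) for $\tilde{\mathcal P}_{\min}^\infty$. Applied to stable coalitions $F,F'$, property (I) says that $F\cap F'$ is not split, which gives (S). Conversely, (S) and (5) give (I). ∎

A cycle of $G$ is *strict* if it has no chord and has exactly one edge of minimum weight. We identify a strict cycle with its vertex set $Z$. A coalition $F$ is *$Z$-connected* if $Z\subseteq F$ and $G_F^{>\sigma(Z)}$ is connected. The smallest such coalition is $Z$. The largest is the $\sigma(Z)$-cluster of $N$ containing $Z$, which we denote by $K_Z$.

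**Lemma 10.** *A coalition is stable if and only if it is $Z$-connected for some strict cycle $Z$.*

*Proof.* A $Z$-connected coalition is stable by (3).

Conversely, let $F$ be stable. Choose an edge $e$ of $G_F$ of weight $\sigma(F)$ and a path joining its ends in $G_F^{>\sigma(F)}$, so that the path is as short as possible over all such choices. Together they form a cycle $Z$ whose unique minimum weight edge is $e$. A chord of weight greater than $\sigma(F)$ would shorten the path. A chord of weight $\sigma(F)$ could replace $e$, again with a shorter path. Hence $Z$ is strict. Since $\sigma(Z)=\sigma(F)$, the coalition $F$ is $Z$-connected. ∎

> **Strict Cycle Condition.** *For every strict cycle $Z$, the set $K_Z$ meets no other strict cycle.*

In other words, distinct strict cycles $Z,Z'$ are disjoint, and every path between them has an edge of weight at most $\min(\sigma(Z),\sigma(Z'))$.

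**Proposition 11.** *If $\kappa(G)$ is finite, then the Strict Cycle Condition is satisfied.*

*Proof.* Suppose that a strict cycle $Z'\ne Z$ meets $K_Z$. If $\sigma(Z')<\sigma(Z)$, then $K_Z\subseteq K_{Z'}$ by Lemma 2, and we can exchange the two cycles. So we may assume $\sigma(Z)\le\sigma(Z')$.

If $|Z\cap Z'|\ge2$, then $Z\cap Z'$ is stable by (S), and it contains a cycle by Lemma 10. As $Z$ and $Z'$ are chordless, this forces $Z=Z'$. Hence $|Z\cap Z'|\le1$.

Let $Q$ be the vertex set of a shortest path from $Z$ to $Z'$ in $G_N^{>\sigma(Z)}$, reduced to one vertex if the cycles meet. Let $s$ be its end in $Z'$. At least one of the two edges of $Z'$ at $s$, say $\{s,t\}$, has weight greater than $\sigma(Z')$. The coalition $F=Z\cup Q\cup\{t\}$ is then $Z$-connected, hence stable. But $F\cap Z'=\{s,t\}$ is not stable, contradicting (S). ∎

Under the Strict Cycle Condition, the sets $K_Z$ are pairwise disjoint, since two of them that meet are nested by Lemma 2. Lemma 10 then shows that

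$$\text{the stable coalitions meeting }K_Z\text{ are exactly the }Z\text{-connected coalitions.}\tag{6}$$

Let $D_Z$ be the simple graph obtained from $G_{K_Z}^{>\sigma(Z)}$ by contracting $Z$ to a single vertex $r$. The $Z$-connected coalitions correspond to the connected vertex sets of $D_Z$ that contain $r$.

> **Sibling Condition.** *For every strict cycle $Z$, the graph $D_Z$ has a spanning tree rooted at $r$ such that every edge outside the tree joins two vertices with the same parent.*

**Proposition 12.** *If $\kappa(G)$ is finite, then the Sibling Condition is satisfied.*

*Proof.* By Proposition 11, (6) and (S), the connected vertex sets of $D_Z$ containing $r$ are closed under intersection. Take a breadth-first search tree rooted at $r$. Let $p(x)$ be the parent of $x$, let $h(x)$ be its depth, and let $Q_x$ be the vertex set of the tree path from $r$ to $x$. This is a shortest path, so it has no chord.

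Let $\{x,y\}$ be an edge outside the tree, with $h(y)\le h(x)$. The sets $Q_x$ and $Q_y\cup\{x\}$ are connected and contain $r$ and $x$. So is their intersection, which must therefore be all of $Q_x$. Hence $p(x)\in Q_y$. Since the edge is not in the tree, $p(x)\ne y$. Thus $p(x)$ is a proper ancestor of $y$, of depth $h(x)-1\ge h(y)-1$. It follows that $p(x)=p(y)$. ∎

**Theorem 13.** *For every weighted graph $G$, the following are equivalent.*

1. *There is $k\ge1$ such that $v^{(k)}$ is convex for every convex game $v$.*
2. *The limit game $v^{(\infty)}$ is convex for every convex game $v$.*
3. *The Strict Cycle and Sibling Conditions are satisfied.*

*If they hold, $n\ge3$, and $G$ has $q\ge1$ distinct weights, then $\kappa(G)\le\min(q,n-2)$.*

*Proof.* By Lemma 9 and Propositions 11 and 12, the equivalence will follow once we derive (S) from the two conditions.

Fix a strict cycle $Z$ and a tree as in the Sibling Condition. For a vertex $p\ne r$, every edge of $D_Z$ leaving the set of proper descendants of $p$ ends at $p$. A connected set containing $r$ and a child of $p$ must therefore contain $p$. Conversely, a set that contains $r$ and is closed under taking parents is connected. Hence

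$$\text{a set containing }r\text{ is connected in }D_Z\iff\text{it is closed under taking parents.}\tag{7}$$

In particular, the $Z$-connected coalitions are closed under intersection. By Lemma 10 and (6), two stable coalitions that meet are $Z$-connected for the same $Z$. This proves (S).

The bound $\kappa(G)\le q$ follows from $\tilde{\mathcal P}_{\min}^q=\tilde{\mathcal P}_{\min}^\infty$. For the other bound, note that $\tilde{\mathcal P}_{\min}^{n-2}$ agrees with $\tilde{\mathcal P}_{\min}^\infty$ on every proper subset of $N$. It therefore satisfies (I) when $A,B\ne N$. When $A=N$ or $B=N$, property (I) follows from monotonicity. Theorem 5 gives $\kappa(G)\le n-2$. ∎

The proof also identifies the limit game when the two conditions hold. For a strict cycle $Z\subseteq A$, let $A_Z$ consist of $Z$ and of the players of $(A\cap K_Z)\setminus Z$ whose ancestors other than $r$ all belong to $A$. By (5), (6) and (7), the sets $A_Z$ are the non-singleton blocks of $\tilde{\mathcal P}_{\min}^\infty(A)$. If $v$ vanishes on singletons, then

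$$v^{(\infty)}(A)=\sum_{Z\subseteq A,\ Z\text{ strict}}v(A_Z).$$

Each term is a conjunctive restriction in the sense of Gilles et al. (1992), for a hierarchy headed jointly by the players of $Z$. Thus, whenever repetition restores inheritance of convexity, it turns the communication structure into a family of disjoint hierarchies.

**Corollary 14.**

1. *If each component of $G$ contains at most one cycle, then $\kappa(G)$ is finite for every choice of weights.*
2. *If the weights are pairwise distinct, then $\kappa(G)$ is finite if and only if any two distinct cycles are vertex-disjoint and every path between them has an edge lighter than all edges of both cycles.*
3. *There is inheritance of convexity for some $\mathcal P_{\min}^k$ with $k\ge1$ if and only if $\kappa(G)$ is finite.*

*Proof.* If $K_Z$ meets no cycle other than $Z$, then $D_Z$ is a tree, and both conditions hold at $Z$. This proves Claim 1 and the sufficiency in Claim 2.

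For the necessity, distinct weights make every chordless cycle strict, so the chordless cycles are pairwise disjoint. If some cycle had a chord, a shortest such cycle would be divided by a chord into two chordless cycles with a common edge. Hence all cycles are strict. A path between two cycles contains a subpath between them that uses no edge of either. The Strict Cycle Condition, applied to this subpath, provides the required edge.

For Claim 3, the correspondences $\mathcal P_{\min}$ and $\tilde{\mathcal P}_{\min}$ are monotone and leave the same coalitions unsplit. Each block of one limit partition therefore lies in a block of the other, so $\mathcal P_{\min}^\infty=\tilde{\mathcal P}_{\min}^\infty$. We conclude by Theorem 3. ∎

In a connected graph, inheritance after one round allows at most three weights for $\mathcal P_{\min}$, but arbitrarily many for $\tilde{\mathcal P}_{\min}$ (Skoda, 2019b, 2020b). By Claim 3, this difference disappears under repetition.

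## 6 Inheritance of convexity for cycle-free graphs

Let $G$ be a forest with at least one edge. For distinct edges $e,f$ of the same component, let $[e,f]$ be the path with first edge $e$ and last edge $f$. We call $f$ a *record* of $e$ if it is strictly lighter than all other edges of $[e,f]$.

We order the records of $e$ by setting $f\preceq f'$ if $f$ lies on $[e,f']$. Weights strictly decrease along this order, and each set ${\downarrow}f=\{g:g\preceq f\}$ is a chain. An *ideal* is a set of records that contains ${\downarrow}f$ whenever it contains $f$.

Let $t_1>\dots>t_d$ be the distinct weights of the records of $e$, where $d\ge0$. A record is *solitary* if no other record of $e$ has the same weight. Let $J$ be the smallest ideal containing all solitary records. We define $b(e)$ as follows.

- **(a)** If one of the weights $t_1,\dots,t_d$ does not occur in $J$, then $b(e)=d$.
- **(b)** If they all occur and $J$ is not a chain, then $b(e)=d-1$.
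- **(c)** If they all occur and $J$ is a chain, then $b(e)$ is the largest $i$ such that at least two records have weight $t_i$, or $0$ if there is no such $i$.

**Theorem 15.** *For every weighted forest with at least one edge,*

$$\kappa(G)=1+\max_{e\in E}b(e).$$

Fix an edge $e=\{x,y\}$. For $A\supseteq e$, let $R(A)$ be the set of records $f$ such that $[e,f]$ lies in $G_A$. This is an ideal, and $R(A\cap B)=R(A)\cap R(B)$. Every ideal $I$ has this form: take for $A$ the ends of $e$ and the vertices of the paths $[e,f]$ with $f\in I$.

**Lemma 16.** *For $A\supseteq e$ and $k\ge0$, we have $x\sim_A^ky$ if and only if at least $k$ distinct weights occur in $R(A)$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $k\ge1$ and let $C$ be the component of $G_A$ containing $e$. If $w(e)=\sigma(C)$, then $R(A)$ is empty and the first round separates $x$ from $y$.

Otherwise, an edge of weight $\sigma(C)$ nearest to $e$ in $G_C$ is a record. The block $F$ of $\tilde{\mathcal P}_{\min}(A)$ containing $e$ satisfies

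$$R(F)=\{f\in R(A):w(f)>\sigma(C)\}.$$

Exactly one weight has disappeared, and we apply the induction hypothesis to $F$. ∎

*Proof of Theorem 15.* Call $k\ge1$ *bad* for $e$ if the ideals with at least $k$ distinct weights are not closed under intersection. Blocks are connected, so two players share a block exactly when they are joined by a path on which the ends of every edge share a block. This path is unique, so (I) only has to be checked for the ends of edges. By Lemma 16 and Theorem 5, inheritance holds after $k$ rounds if and only if $k$ is bad for no edge. By Theorem 3, it remains to show that $b(e)$ is the largest bad integer for $e$, or $0$ if there is none.

No integer greater than $d$ is bad, and the case $d=0$ is immediate. Assume $d\ge1$. Every ideal with all $d$ weights contains $J$. Hence $d$ is not bad in cases (b) and (c).

**Case (a).** Suppose that $d$ is not bad, and let $I$ be the least ideal with all $d$ weights. Let $f$ be a maximal element of $I$. If another record $f'$ had the same weight, then $(I\setminus\{f\})\cup{\downarrow}f'$ would be an ideal with all $d$ weights that avoids $f$. So all maximal elements of $I$ are solitary, and $I\subseteq J$. This contradicts (a). Thus $d$ is bad.

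**Case (b).** The ideal $J$ has two distinct maximal elements $f,f'$, and both are solitary. The ideals $J\setminus\{f\}$ and $J\setminus\{f'\}$ have $d-1$ weights, while their intersection has $d-2$. Thus $d-1$ is bad.

**Case (c).** Write $J=\{f_1\prec\dots\prec f_d\}$, so that $w(f_i)=t_i$, and let $b=b(e)$. Let $b<k\le d$. An ideal with at least $k$ weights contains a record of weight $t_i$ for some $i\ge k$. This record must be $f_i$, so the ideal contains $f_1,\dots,f_k$. Hence $k$ is not bad.

If $b\ge1$, let $f'\ne f_b$ be a record of weight $t_b$. The ideals $\{f_1,\dots,f_b\}$ and $\{f_1,\dots,f_{b-1}\}\cup{\downarrow}f'$ have at least $b$ weights, and their intersection has $b-1$. Thus $b$ is bad. ∎

In particular, a forest has index $1$ exactly when the records of each edge form a chain. This is another form of the characterization by the Star and Path Conditions in Skoda (2020b). We give three further consequences.

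**Corollary 17.**

1. *For $q\ge2$, the path with successive weights $1,2,\dots,q,1$ has index $q=n-2$. Both bounds of Theorem 13 are attained on it.*
2. *For every finite set $X$ of positive integers, there are a weighted forest and a convex game $v$ such that $v^{(k)}$ fails to be convex exactly when $k\in X$.*
3. *If $G_n$ is a path on $n$ vertices with independent uniform weights in $[0,1]$, then $\kappa(G_n)/\ln n$ tends in probability to $c=4.311\ldots$, the solution greater than $2$ of $c\ln(2\mathrm e/c)=1$.*

*Proof.* **1.** The edge of weight $q$ has $d=q-1$, and the weight $1$ does not occur in its ideal $J$. Theorem 15 gives $\kappa(G)\ge q$, and Theorem 13 gives equality.

**2.** For $s\in X$, take a path with edges $f_0,\dots,f_s$ of weights $s+1,\dots,1$. Attach a further pendant edge of weight $1$ at the common end of $f_{s-1}$ and $f_s$. Let $g_s$ be the unanimity game of the two ends of $f_0$. By Lemma 16, $g_s^{(k)}$ is a unanimity game for $k<s$ and is zero for $k>s$. For $k=s$ it takes the values $0$ and $1$ and has two minimal coalitions of worth $1$, so it is not convex.

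Take the disjoint union of these trees and $v=\sum_{s\in X}g_s$. The games $g_s^{(k)}$ depend on disjoint sets of players. Their sum is therefore convex exactly when each of them is.

**3.** The weights are almost surely distinct. By Theorem 15, the index is then the largest number of records of an edge having records on both sides, or $1$ if there is no such edge.

Form a binary tree whose root is the lightest edge, and whose subtrees are built in the same way from the edges on its left and on its right. This tree is distributed as a random binary search tree on $n-1$ nodes, and the records of an edge are its proper ancestors. Devroye (1986) proved that the height of such a tree, divided by $\ln n$, tends to $c$ in probability.

The edges without records on both sides form the leftmost and rightmost branches. The size of each branch is distributed as the number of left-to-right minima of a random permutation, so its ratio to $\ln n$ tends to $1$ in probability. Since $c>1$, the index equals the height with probability tending to $1$. ∎

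## 7 Conclusion

Under repetition of the $\tilde{\mathcal P}_{\min}$-restriction, inheritance of convexity is governed by a single number, computable in polynomial time. The eight conditions of Skoda (2020b) say that this index equals $1$. The Strict Cycle and Sibling Conditions say that it is finite. They impose nothing on a graph with at most one cycle per component, whereas two strict cycles with a common vertex prevent inheritance at every round.

For graphs with cycles and $2\le k<\min(q,n-2)$, our criterion is the Support Condition. It is exact and can be tested efficiently, but it is not a list of local conditions on the weights, and it would be interesting to find such a list. We also do not know whether Theorem 3 has an analogue for convexity restricted to connected coalitions. Our proof uses the intersection $A'\cap B'$ of two blocks, which need not be connected even when $A\cap B$ is.
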